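\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[round]{natbib}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sech}{sech}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\|#1\|}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Easiest and Hardest Norms\\ for Online Linear Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the minimax regret of online linear optimization depends on
the norm, when gradients lie in the unit ball and comparators lie in the
dual ball. Over $T$ rounds the value is asymptotic to $\sqrt{2T/\pi}$ on
the line, and it equals $\sqrt T$ in every higher-dimensional Euclidean
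space. We prove that no norm falls in between. Every norm in dimension at
least two has value at least $\sqrt T$ for every $T$, and the leading
constant equals $1$ only for Euclidean norms.

We then turn to the hardest norms. Among gradient sets that are zonoids,
the hypercube has the largest leading constant. In the plane this gives a
complete answer: the constants fill the interval $[1,\sqrt{\pi/2}]$, whose
endpoints are attained only by ellipses and by parallelograms. We also
solve the game with $L_1$-bounded gradients for every horizon and every
dimension $n$. Its constant is
$\sqrt2\,\Gamma(\frac{n+1}2)/\Gamma(\frac n2)$, which places the largest
constant in dimension $n$ between $\sqrt{n-1/2}$ and $\sqrt n$.
\end{abstract}

\section{Introduction}

The minimax regret of online linear optimization is understood up to
constant factors for many norms, but its exact leading term is known for
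very few. In this work we show that the extreme cases can be identified
without solving the games in between.

Let $K\subset\R^n$ be the unit ball of a norm $\norm\cdot$, and let
$K^\circ$ be the dual ball. In each of $T$ rounds a player picks
$x_t\in\R^n$, after which an adversary picks $g_t\in K$. Writing
$g_{1:t}=g_1+\dots+g_t$, the player's regret against a concave benchmark
$L$ is
\[
  \sum_{t=1}^T g_t\cdot x_t-L(g_{1:T}).
\]
Unless we say otherwise, $L$ is the standard benchmark
$L(G)=\min_{x\in K^\circ}G\cdot x=-\norm G$. We write $V^T(K)$ for the
minimax regret and
\[
  c(K)=\lim_{T\to\infty}V^T(K)/\sqrt T
\]
for its leading constant. The limit exists, and it does not change if the
player must stay in $K^\circ$ (Proposition~\ref{prop:limit}).

\citet{mcmahan13} showed that $c=\sqrt{2/\pi}\approx0.80$ when $n=1$. He
contrasted this with the Euclidean value $c=1$ for $n\ge3$, and conjectured
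that the Euclidean plane lies in between. That conjecture is known to fail,
because the adversary who plays orthogonally to $g_{1:t}$ needs only two
dimensions \citep{mcmahan14}. However, that adversary relies on the
Pythagorean theorem. We ask whether \emph{any} norm has an intermediate
value, and more generally which numbers occur as $c(K)$.

\paragraph{Outline and Summary of Results}
Section~\ref{sec:compare} collects the elementary comparisons between norms
and explains where they fall short. Section~\ref{sec:tools} develops two
geometric tools, an area inequality for lower bounds and a sampling
inequality for upper bounds. Section~\ref{sec:extremal} contains the main
results, which Figure~\ref{fig:results} summarizes.

Section~\ref{sec:easy} proves that $V^T(K)\ge\sqrt T$ whenever $n\ge2$, and
that $c(K)=1$ only for ellipsoids. So the jump from $\sqrt{2/\pi}$ to $1$
is forced by the dimension alone, and minimax regret characterizes inner
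product spaces. Section~\ref{sec:cross} solves the game in which $K$ is the
$L_1$ ball. Section~\ref{sec:hard} proves that the hypercube is the hardest
zonoid, and that parallelograms are the only hardest planar balls. For
$n\ge3$ we do not identify the hardest norm. We determine its constant
within a factor $1+O(1/n)$.

\begin{figure}
\begin{center}\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|llll|}
\hline
gradient set $K$ & standard bound & this paper & extremal case\\
\hline
any, $n\ge2$ & $c\ge\sqrt{2/\pi}$ & $V^T\ge\sqrt T$
  & $c=1$ iff ellipsoid\\
any, $n=2$ & $c\le\sqrt2$ & $c\le\sqrt{\pi/2}$
  & equality iff parallelogram\\
zonoid & & $c\le c([-1,1]^n)$ & hypercube\\
$L_1$ ball & $\sqrt{2n/\pi}\le c\le\sqrt n$
  & $c=\sqrt2\,\Gamma(\frac{n+1}2)/\Gamma(\frac n2)$ & \\
\hline
\end{tabular}
\caption{Results for the standard benchmark. Eq.~\eqref{eq:gf} gives the
value for the $L_1$ ball at every horizon.}\label{fig:results}
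\end{center}
\end{figure}

\paragraph{The Value of the Game}
We index conditional values by the number of rounds that remain. Put
$W_0=w_0=-L$ and
\begin{align}
 W_{k+1}(G)&=\inf_{x\in\R^n}\ \sup_{g\in K}\
     \big[g\cdot x+W_k(G+g)\big],\label{eq:W}\\
 w_{k+1}(G)&=\sup_{g\in K}\ \tfrac12\big[w_k(G+g)+w_k(G-g)\big].
     \label{eq:w}
\end{align}
Then $V^T=W_T(0)$. The second recursion describes an adversary who attaches
a random sign to each gradient, and $R^T=w_T(0)$ is the sequential
Rademacher complexity. Averaging over $\pm g$ in \eqref{eq:W} gives
$w_k\le W_k$, so $R^T\le V^T$. Unrolling \eqref{eq:w} gives
\begin{equation}\label{eq:tree}
  w_k(G)=\sup\ \E\Big[-L\Big(G+\sum_{t=1}^k\eps_tg_t\Big)\Big].
\end{equation}
Here the $\eps_t$ are independent uniform signs, and the supremum is over
\emph{trees} in $K$, meaning that $g_t\in K$ is a function of
$\eps_1,\dots,\eps_{t-1}$. Hence $w_k$ is convex, is nondecreasing in $k$,
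and is even when $L$ is. For the standard benchmark it is $1$-Lipschitz
with respect to $\norm\cdot$. Throughout, $S_k=\eps_1+\dots+\eps_k$, the
variable $Z$ is standard normal, and ``symmetric'' means symmetric about
the origin.

\paragraph{Related Work}
\citet{abernethy08} solved the Euclidean game for $n\ge3$, and
\citet{mcmahan14} treat Hilbert spaces of dimension at least two. The
orthogonal strategy already appears in the balancing games of
\citet{spencer77}; see \citet{barany24} for a recent planar variant. For
general norms, \citet{srebro11} relate the value to martingale type, and
\citet{rakhlin15} relate it to $R^T$. The general lower bound of
\citet{orabona18} is $\sqrt{T/2}$ in our normalization, and it uses
gradients along a single line. The worst-case order $\sqrt{nT}$ appears in
the study of low-rank experts \citep{hazan16}.

Exact constants are known for small numbers of experts. \citet{bayraktar20}
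obtain $\frac12\sqrt{\pi T/2}$ for four experts with gains in $\{0,1\}$.
The game on the square has four experts $\pm e_1,\pm e_2$ with gains in
$[-1,1]$, and their optimal ``comb'' adversary is available in it. The
constant $\sqrt{\pi/2}$ for this one norm should therefore be credited to
them. Our contributions on this side are its extremality and the solution
of the $L_1$ game for all $n$ and $T$.

Several of our techniques have classical sources. Comparing the area swept
by a chord with the area swept by its midpoint goes back to
\citet{holditch58}. \citet{nordlander60} used this comparison to show that
Hilbert space has the largest modulus of convexity, which is a statement
about a single step. \citet{kohn06} connect sign-choosing games with motion
by curvature, under which area falls at a constant rate. Our sampling
inequality uses a variant of volume sampling \citep{deshpande06}. It was
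suggested by protocols that simulate Euclidean inner products by choosing
between two shared random directions \citep{toner03,degorre05}.

\section{Comparing Norms}\label{sec:compare}

The quantities $V^T$, $R^T$ and $c$ are invariant under invertible linear
maps of $K$. Two comparisons follow directly from \eqref{eq:tree}. If $E$
is a subspace, then
\begin{equation}\label{eq:section}
  R^T(K\cap E)\le R^T(K),
\end{equation}
and if $K\subset K'\subset\lambda K$, then
\begin{equation}\label{eq:bm}
  \lambda^{-1}R^T(K)\le R^T(K')\le\lambda R^T(K).
\end{equation}
For an ellipsoid, orthogonality of martingale increments gives
$R^T\le\sqrt T$. By John's theorem every $K$ lies between some ellipsoid
and its dilate by $\sqrt n$, so
\begin{equation}\label{eq:john}
  R^T(K)\le\sqrt{nT}.
\end{equation}

The next proposition lets us pass from $R^T$ to the value of the game. It
is a form of the nonlinear central limit theorem of \citet{peng19}; see
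\citet{drenska20} for the experts problem. Appendix~\ref{ap:limit} gives a
short proof for completeness.

\begin{proposition}\label{prop:limit}
For each $y\in\R^n$, the sequences $w_T(\sqrt T y)/\sqrt T$ and
$W_T(\sqrt T y)/\sqrt T$ have a common limit $F(y)$. The limit is the same
if the player is restricted to $K^\circ$. Further,
$U(y,t)=\sqrt t\,F(y/\sqrt t)$ satisfies
\begin{equation}\label{eq:super}
  \E\,U(y+\sqrt h\,Zg,\,t)\le U(y,t+h)
  \qquad\text{for all } g\in K \text{ and } t,h>0.
\end{equation}
\end{proposition}

In particular $c(K)=F(0)=\lim R^T(K)/\sqrt T$. In the plane, the
comparisons above give only $\sqrt{2/\pi}\le c(K)\le\sqrt2$.

The familiar adversaries do not close the lower gap. Independent,
identically distributed, mean-zero gradients in the Euclidean disc achieve
a constant of at most $\sqrt\pi/2\approx0.89$. The analogue of orthogonal
play is to move along a tangent to the current level set of the norm, and
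such a move gains nothing in the middle of a long flat side. We therefore
do not construct an adversary. Instead we measure the set of positions from
which the conditional value is below a target, and show that each
additional round removes a fixed area from it.

\section{General Area and Volume Inequalities}\label{sec:tools}

The first tool is planar, and it applies to soft benchmarks as well as to
the standard one.

\begin{lemma}\label{lem:area}
Let $K,C\subset\R^2$ be symmetric compact convex sets, and let $D$ be a
compact set containing $0$. Suppose that for all $y\in D$ and $g\in K$, at
least one of $y+g$ and $y-g$ lies in $C$. Then
\[
  \vol(C)\ge\vol(D)+\vol(K).
\]
\end{lemma}

\begin{proof}
Taking $g=0$ gives $D\subset C$, and taking $y=0$ gives $K\subset C$. Let
$B$ be a symmetric, strictly convex body with $C^1$ boundary that contains
$C$ in its interior. Its area can be arbitrarily close to that of $C$, so
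it suffices to prove $\vol(B\setminus D)\ge\vol(K)$.

Parametrize $\partial B$ by the polar angle, as $\gamma(\alpha)$. The pairs
$(\alpha,\beta)$ with $0\le\alpha<2\pi$ and $\alpha<\beta<\alpha+\pi$
correspond bijectively to the chords of $B$ that miss the origin. The
midpoint and the half-chord vector are
\[
  m(\alpha,\beta)=\frac{\gamma(\beta)+\gamma(\alpha)}2,\qquad
  q(\alpha,\beta)=\frac{\gamma(\beta)-\gamma(\alpha)}2 .
\]
These two maps have the same absolute Jacobian,
$J=\frac14|\det(\gamma'(\alpha),\gamma'(\beta))|$.

Because $B$ is strictly convex and symmetric, the length of a chord in a
fixed direction is a continuous, even, strictly concave function of its
offset, and it vanishes at both extreme offsets. We use this twice.

First, $q$ takes every value $g\in K\setminus\{0\}$. Indeed, $g$ is
interior to $B$, so the central chord parallel to $g$ is longer than $2g$.
Hence there is a chord of the form $[p,p+2g]$ on each side of the origin.
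The one with $\det(p,g)>0$ has $q=g$.

Second, $m$ is injective. Suppose two distinct chords have the same
midpoint $y\ne0$. They have four distinct endpoints. For each endpoint $p$
we have $2y-p\in\partial B$, and so $p-2y\in\partial B$ by symmetry. This
gives four parallel chords $[p-2y,p]$ of equal length, whereas strict
concavity allows at most two.

Let $A=q^{-1}(K)$. On $A$, both points $m\pm q$ lie on $\partial B$ and
hence outside $C$. The hypothesis then gives $m(A)\subset B\setminus D$. By
the change of variables formula,
\[
  \vol(B\setminus D)\ge\vol(m(A))=\int_AJ\ge\vol(q(A))=\vol(K).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:area}
Let $n=2$, and suppose that $-L$ is even, convex, and tends to infinity at
infinity. Then for every $T$ and every $r\ge R^T$,
\begin{equation}\label{eq:area}
  \vol\{w_T\le r\}+T\vol(K)\le\vol\{-L\le r\}.
\end{equation}
In particular, $\vol\{G:-L(G)\le V^T\}\ge T\vol(K)$.
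\end{theorem}

\begin{proof}
For $0\le k\le T$, the set $C_k=\{w_k\le r\}$ is symmetric, compact and
convex. It contains $0$ because $w_k(0)\le w_T(0)\le r$. If $y\in C_{k+1}$
and $g\in K$, then \eqref{eq:w} shows that one of $y\pm g$ lies in $C_k$.
Lemma~\ref{lem:area} gives $\vol(C_k)\ge\vol(C_{k+1})+\vol(K)$. Summing
over $k<T$ proves \eqref{eq:area}, and we may take $r=V^T\ge R^T$.
\end{proof}

For example, if the comparator set is any symmetric planar convex body
$\mathcal X$, unrelated to $K$, then
$V^T\ge\sqrt{T\vol(K)/\vol(\mathcal X^\circ)}$.

\paragraph{A sampling inequality for zonoids}
A zonoid is a Hausdorff limit of finite sums of segments $[-u,u]$. Every
planar unit ball is a zonoid, and so is the $L_p$ ball for $p\ge2$ in any
dimension. We use the following standard facts
\citep[Sections 3.5 and 5.3]{schneider14}. For a zonoid $K\subset\R^n$
there is a bounded measurable $v:[0,1]\to\R^n$ such that $K=K_{[0,1]}$,
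where
\[
  K_S=\Big\{\int_Sb(\theta)v(\theta)\,d\theta\ :\
     b \text{ measurable},\ |b|\le1\Big\}.
\]
For measurable $S$, the set $K_S$ is a zonoid with support function and
volume
\begin{equation}\label{eq:zonoid}
  h_{K_S}(p)=\int_S|p\cdot v(\theta)|\,d\theta,\qquad
  \vol(K_S)=\frac{2^n}{n!}\int_{S^n}
     \big|\det(v(\theta_1),\dots,v(\theta_n))\big|\,d\theta .
\end{equation}

\begin{theorem}\label{thm:sample}
Let the unit ball $K$ be a zonoid. Draw
$(\theta_1,\dots,\theta_n)\in[0,1]^n$ with density proportional to
$|\det(v(\theta_1),\dots,v(\theta_n))|$. Then every bounded measurable
$f:[0,1]\to\R$ satisfies
\[
  \Big\|\int_0^1f(\theta)v(\theta)\,d\theta\Big\|
  \le\E\max_{i\le n}|f(\theta_i)|.
\]
\end{theorem}

\begin{proof}
Choose $p$ with $h_K(p)=1$ and $p\cdot\int fv=\norm{\int fv}$. By
\eqref{eq:zonoid}, $\nu(S)=h_{K_S}(p)$ is a probability measure on $[0,1]$.
We claim that
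\begin{equation}\label{eq:dominate}
  \Pr(\theta_1,\dots,\theta_n\in S)=\frac{\vol(K_S)}{\vol(K)}\le\nu(S).
\end{equation}
The equality is \eqref{eq:zonoid}. For the inequality, let $C$ be a
symmetric convex body, let $u\ne0$, and let $P$ be the $(n-1)$-volume of
the projection of $C$ onto $u^\perp$. A chord of $C$ parallel to $u$ with
Euclidean length $\ell$ satisfies $\ell\,|p\cdot u|\le2\norm u_2\,h_C(p)$.
Integrating over the projection gives
\[
  \vol(C)\,|p\cdot u|\le2\norm u_2P\;h_C(p).
\]
Adding $[-u,u]$ to $C$ increases the volume by $2\norm u_2P$ and increases
$h_C(p)$ by $|p\cdot u|$. So it does not decrease the ratio
$\vol(C)/h_C(p)$.\footnote{In the plane this monotonicity also follows from
an inequality of Bonnesen. See \citet{fradelizi22} for related inequalities
between volumes and projections.} By iteration and continuity, neither does
adding a zonoid. Since $K=K_S+K_{[0,1]\setminus S}$, this proves
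\eqref{eq:dominate} when $\vol(K_S)>0$. The other case is trivial.

Now apply \eqref{eq:dominate} to the sets $S=\{|f|\le r\}$:
\[
  p\cdot\int fv\le\int|f|\,d\nu=\int_0^\infty\nu(|f|>r)\,dr
  \le\int_0^\infty\Pr\Big(\max_i|f(\theta_i)|>r\Big)\,dr
  =\E\max_i|f(\theta_i)|.\qedhere
\]
\end{proof}

The sampling distribution does not depend on $f$. This will allow us to
draw the sample before the game begins.

\section{Deriving the Extremal Norms}\label{sec:extremal}

\subsection{Euclidean norms are the easiest}\label{sec:easy}

\begin{theorem}\label{thm:easy}
If $n\ge2$, then $V^T(K)\ge R^T(K)\ge\sqrt T$ for every $T$. Further,
$c(K)=1$ if and only if $K$ is an ellipsoid.
\end{theorem}

\begin{proof}
Suppose first that $n=2$. Theorem~\ref{thm:area} with $r=R^T$ gives
$T\vol(K)\le\vol(rK)=r^2\vol(K)$, which is the lower bound. For $n>2$,
apply \eqref{eq:section} to any plane. Ellipsoids have $R^T\le\sqrt T$, and
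so they have $c=1$.

Conversely, suppose $c(K)=1$. By \eqref{eq:section} and the lower bound,
every central planar section of $K$ also has $c=1$. A norm is Euclidean if
it satisfies the parallelogram law, and that law involves only two vectors.
So we may assume $n=2$. The function $F$ of Proposition~\ref{prop:limit} is
even and convex, with minimum $F(0)=1$. We bound its curvature and the area
of its sublevel sets, and then compare the two bounds near the origin.

\emph{Curvature.}\footnote{\citet{calder26} use scaling and convexity in a
similar way to bound second derivatives in the experts problem.}
Let $\norm g=1$, $h>0$ and $\lambda=\sqrt{1+h}$. By \eqref{eq:super} and
convexity,
\[
  \E F(y+\sqrt h\,Zg)\le\lambda F(y/\lambda)
  \le F(y)+(\lambda-1)F(0)\le F(y)+h/2.
\]
Thus $f(s)=F(y+sg)-s^2/2$ satisfies $\E f(s+\sqrt hZ)\le f(s)$ for all $s$
and $h$. The convolution of $f$ with a smooth compactly supported density
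has the same property, and letting $h\to0$ shows that its second derivative
is nonpositive. Hence $f$ is concave. Since $y$ and $g$ were arbitrary,
\begin{equation}\label{eq:smooth}
  F(y+z)+F(y-z)\le2F(y)+\norm z^2\qquad\text{for all }y,z.
\end{equation}

\emph{Area.} Fix $r>1$. For large $T$ we have $r\sqrt T\ge R^T$, and
\eqref{eq:area} gives
\[
  \vol\big\{y:w_T(\sqrt Ty)/\sqrt T\le r\big\}\le(r^2-1)\vol(K).
\]
Each point with $F(y)<r$ belongs to these sets for all large $T$. By
Fatou's lemma,
\begin{equation}\label{eq:Farea}
  \vol\{F<r\}\le(r^2-1)\vol(K).
\end{equation}

\emph{Comparison.} Put $Q_\delta(y)=2(F(\delta y)-1)/\delta^2$. These
functions are convex, and \eqref{eq:smooth} at the origin gives
$0\le Q_\delta(y)\le\norm y^2$. So along some sequence $\delta\to0$ they
converge locally uniformly to a continuous function $Q\le\norm\cdot^2$. For
$a>0$, \eqref{eq:Farea} gives
$\vol\{Q_\delta<a\}\le(a+a^2\delta^2/4)\vol(K)$. Using Fatou's lemma again,
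\[
  \vol\{Q<a\}\le a\vol(K)=\vol\{\norm\cdot^2<a\}.
\]
If $Q(y)<a<\norm y^2$ for some $y$ and $a$, then $\{Q<a\}$ would contain
both $\{\norm\cdot^2<a\}$ and a neighborhood of $y$ disjoint from it. This
contradicts the last display, so $Q=\norm\cdot^2$. Rescaling
\eqref{eq:smooth} and passing to the limit now gives
\[
  \norm{y+z}^2+\norm{y-z}^2\le2\norm y^2+2\norm z^2 .
\]
Substituting $(y+z,\,y-z)$ for $(y,z)$ gives the reverse inequality, so the
parallelogram law holds.
\end{proof}

\subsection{Optimal regret against $L_1$-bounded adversaries}
\label{sec:cross}

Now let $K$ be the unit $L_1$ ball, so that the comparator set is
$[-1,1]^n$. The benchmark is a sum over coordinates, as in the hypercube
game of \citet{mcmahan13}, but here the coordinates compete for the
adversary's rounds. Giving $T/n$ rounds to each achieves the constant
$\sqrt{2n/\pi}$. The optimal adversary does better, with a rule that does
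not depend on the horizon.

\begin{theorem}\label{thm:cross}
For the unit $L_1$ ball in $\R^n$ we have $W_k=w_k$ for all $k$. With
gradient sum $G$ and $k+1$ rounds remaining, a minimax play is
\begin{equation}\label{eq:alg}
  x_i=\tfrac12\big[w_k(G-e_i)-w_k(G+e_i)\big]\in[-1,1],\qquad i=1,\dots,n.
\end{equation}
An optimal adversary always picks a coordinate $i$ for which $|G_i|$ is
smallest, and plays $\pm e_i$ with a uniform sign. For $\lambda>0$ and
$s=\sech\lambda$, the values satisfy
\begin{equation}\label{eq:gf}
  \sum_{T\ge1}\big(V^T-V^{T-1}\big)s^T
  =\sum_{m\ge0}\sum_{j=1}^n
    \sech^{n+1-j}(m\lambda)\,\sech^j\big((m+1)\lambda\big),
\end{equation}
where $V^0=0$. Finally,
\[
  c(K)=\kappa_n:=\sqrt2\,\frac{\Gamma((n+1)/2)}{\Gamma(n/2)}>\sqrt{n-1/2}.
\]
\end{theorem}

\begin{proof}
Write $A_if(G)=\frac12[f(G+e_i)+f(G-e_i)]$, and suppose inductively that
$W_k=w_k$. The convex function $g\mapsto g\cdot x+w_k(G+g)$ is maximized at
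a vertex $\pm e_i$ of $K$. With $x$ as in \eqref{eq:alg}, both signs give
$A_iw_k(G)$. Hence
\[
  W_{k+1}\le\max_iA_iw_k\le w_{k+1}\le W_{k+1},
\]
so these are all equal and \eqref{eq:alg} is optimal. It lies in $[-1,1]^n$
because $w_k$ is $1$-Lipschitz.

\emph{The adversary.} We use an interchange argument, as in the theory of
index policies \citep{gittins79}. The claim is that
$w_{k+1}(G)=A_iw_k(G)$ whenever $G\in\mathbb Z^n$ and $|G_i|$ is smallest.
For $k=0$ this follows from
\begin{equation}\label{eq:zero}
  A_jw_0(G)=\norm G_1+\mathbf 1[G_j=0].
\end{equation}
Let $k\ge1$, and consider another coordinate $j$. If $|G_j|=|G_i|$, then
$A_jw_k(G)=A_iw_k(G)$, because $w_k$ is invariant under signed
permutations. If $|G_j|>|G_i|$, then $i$ is still a smallest coordinate at
both points $G\pm e_j$. The operators commute, so by induction
\[
  A_jw_k(G)=A_jA_iw_{k-1}(G)=A_iA_jw_{k-1}(G)\le A_iw_k(G).
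\]
This proves the claim. So one adversary attains
$V^T=\E\norm{g_{1:T}}_1$ for all $T$ at once. By \eqref{eq:zero},
$V^T-V^{T-1}$ is the probability that the coordinate it moves in round $T$
is zero before the move.

\emph{The generating function.} We break ties as follows. At the start of
stage $m\ge0$, all coordinates have absolute value $m$. The adversary takes
them in order, and moves each one until its absolute value reaches $m+1$.
The moving coordinate is always a smallest one.

Put $a_m=\sech(m\lambda)$. Let $Y_k$ be a simple random walk started at
$m$, and let $\tau$ be its hitting time of $\pm(m+1)$. Since
$s^k\cosh(\lambda Y_k)$ is a martingale, bounded up to time $\tau$,
\[
  \E s^\tau=a_{m+1}/a_m .
\]
The process $s^k\sinh(\lambda(m+1-|Y_k|))$ starts at $\sinh\lambda$ and
vanishes at time $\tau$. Its conditional expected increment is zero when
$Y_k\ne0$. When $Y_k=0$ the increment is
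\[
  s^{k+1}\big[\sinh(m\lambda)-\cosh\lambda\,\sinh((m+1)\lambda)\big]
  =-s^{k+1}\,\frac{\sinh\lambda}{a_{m+1}} .
\]
Optional stopping therefore gives
\[
  \E\sum_{k<\tau}s^{k+1}\mathbf 1[Y_k=0]=a_{m+1}.
\]
Successive runs are independent. So the number $\sigma$ of rounds before
the $j$th run of stage $m$ satisfies
$\E s^\sigma=a_m^n(a_{m+1}/a_m)^{j-1}$. That run contributes
$a_m^{n+1-j}a_{m+1}^j$ to the left side of \eqref{eq:gf}, and summing over
runs proves the identity.

\emph{The constant.} The right side of \eqref{eq:gf} lies between
$n\sum_{m\ge1}a_m^{n+1}$ and $n\sum_{m\ge0}a_m^{n+1}$. As $s\uparrow1$ we
have $\lambda\sim\sqrt{2(1-s)}$, so it is asymptotic to
\[
  \frac n\lambda\int_0^\infty\sech^{n+1}u\,du
  =\frac{\sqrt\pi\,\Gamma((n+1)/2)}{\lambda\,\Gamma(n/2)}
  \sim\frac{\sqrt\pi}2\,\frac{\kappa_n}{\sqrt{1-s}} .
\]
Karamata's Tauberian theorem \citep[Section XIII.5]{feller71} states that
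if $b_t\ge0$ and $\sum_tb_ts^t\sim C/\sqrt{1-s}$, then
$\sum_{t\le T}b_t\sim2C\sqrt{T/\pi}$. Hence $V^T\sim\kappa_n\sqrt T$.

Lastly, let $\rho_n=\kappa_n^2/(n-\frac12)$, which tends to $1$ by
Stirling's formula. From $\kappa_{n+2}=\frac{n+1}n\kappa_n$ we get
$\rho_{n+2}/\rho_n=1-1/(2n^3+3n^2)<1$. So $\rho_n>1$ for every $n$.
\end{proof}

The number $\kappa_n$ is the expected Euclidean length of a standard
Gaussian vector in $\R^n$. Its first values are $\kappa_1=\sqrt{2/\pi}$,
$\kappa_2=\sqrt{\pi/2}$ and $\kappa_3=\sqrt{8/\pi}$. Every parallelogram
centered at the origin is a linear image of the planar $L_1$ ball, and so
has $c=\sqrt{\pi/2}$.

\subsection{The hypercube is the hardest zonoid}\label{sec:hard}

Theorem~\ref{thm:sample} turns an adversary on any zonoid into a random
adversary on the hypercube of the same dimension.

\begin{theorem}\label{thm:hard}
If the unit ball $K\subset\R^n$ is a zonoid, then
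$R^T(K)\le R^T([-1,1]^n)$ for every $T$, and so $c(K)\le c([-1,1]^n)$.
Every planar norm satisfies $c(K)\le\sqrt{\pi/2}$, with equality if and
only if $K$ is a parallelogram.
\end{theorem}

\begin{proof}
Fix a tree in $K$. Write each of its finitely many vectors as
$g_t=\int b_tv$ with $|b_t|\le1$. Like $g_t$, the function $b_t$ depends
only on $\eps_1,\dots,\eps_{t-1}$. Put $f=\sum_t\eps_tb_t$. Applying
Theorem~\ref{thm:sample} for each sign sequence gives
\begin{equation}\label{eq:reduce}
  \E_\eps\Big\|\sum_t\eps_tg_t\Big\|
  \le\E_\theta\,\E_\eps\max_{i\le n}|f(\theta_i)|.
\end{equation}
For fixed $\theta_1,\dots,\theta_n$, the vectors
$(b_t(\theta_1),\dots,b_t(\theta_n))$ form a tree in $[-1,1]^n$. The inner
expectation is therefore at most $R^T([-1,1]^n)$. This proves the first
claim. Every planar ball is a zonoid, so Theorem~\ref{thm:cross} gives
$c(K)\le\sqrt{\pi/2}$ for $n=2$.

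It remains to show that the inequality is strict when $K\subset\R^2$ is not
a parallelogram. Define
\[
  H(\theta,\theta')=T^{-1/2}\,\E_\eps\max\big(|f(\theta)|,|f(\theta')|\big).
\]
We first show that $H$ cannot be close to $\sqrt{\pi/2}$ on all three pairs
of a triple. Fix $\theta_1,\theta_2,\theta_3$, put
$y_i=f(\theta_i)/\sqrt T$, and sort the $|y_i|$ as $r_1\ge r_2\ge r_3$.
With the convex function $\psi(y)=(|y|-1)_++(|y|-\frac12)_+$,
\[
  \sum_{i<j}\max(|y_i|,|y_j|)=r_1+(r_1+r_2)\le2+\sum_{i=1}^3\psi(y_i).
\]
Each $f(\theta_i)$ is the signed sum of a tree in $[-1,1]$. For a concave
benchmark $L$, the game on $[-1,1]$ has value $\E[-L(S_T)]$
\citep[Theorem 1]{mcmahan13}. Hence $\E\psi(y_i)\le\E\psi(S_T/\sqrt T)$,
and the right side tends to
\[
  \E(|Z|-1)_++\E(|Z|-\tfrac12)_+<0.167+0.396=0.563.
\]
Since $\frac23+0.563<1.23$, for all large $T$ we have
\begin{equation}\label{eq:triple}
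  \frac13\sum_{i<j}H(\theta_i,\theta_j)\le1.23<\sqrt{\pi/2},
\end{equation}
uniformly over trees and triples.

Let $d(\theta,\theta')$ be the sampling density of
Theorem~\ref{thm:sample}, and put
\[
  \mu(\theta_1,\theta_2,\theta_3)=\min_{i<j}d(\theta_i,\theta_j),\qquad
  d'(\theta_1,\theta_2)=\int_0^1\mu\,d\theta_3,\qquad
  \eta=\int_{[0,1]^3}\mu .
\]
Consider the distribution of the line spanned by $v(\theta)$, on the set
where $v\ne0$. Its support contains at least three lines, since otherwise
$K$ would be a sum of two segments. Taking disjoint neighborhoods of three
such lines shows that $\eta>0$.

The function $d-d'$ is nonnegative with integral $1-\eta$, and $\mu$ is
symmetric in its arguments. By \eqref{eq:triple},
\[
  \int H\,d=\int H\,(d-d')+\int\mu\cdot\frac13\sum_{i<j}H(\theta_i,\theta_j)
  \le(1-\eta)\frac{R^T([-1,1]^2)}{\sqrt T}+1.23\,\eta .
\]
The number $\eta$ depends on neither the tree nor $T$. So \eqref{eq:reduce}
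yields $c(K)\le(1-\eta)\sqrt{\pi/2}+1.23\,\eta<\sqrt{\pi/2}$.
\end{proof}

\paragraph{The set of possible constants}
We can now answer the question from the introduction.

\begin{corollary}
In dimension $n\ge2$, the constants $c(K)$ fill an interval $[1,c_n]$,
where $c_2=\sqrt{\pi/2}$ and
\[
  \sqrt{n-1/2}<\kappa_n\le c_n\le\sqrt n .
\]
Over all finite dimensions $n\ge1$, the set of constants is exactly
$\{\sqrt{2/\pi}\}\cup[1,\infty)$.
\end{corollary}

\begin{proof}
By \eqref{eq:bm}, $c$ is continuous in the Banach--Mazur distance. The
space of $n$-dimensional norms up to isometry is compact and connected, so
its image under $c$ is a closed interval. The bounds on the endpoints are
Theorems~\ref{thm:easy}, \ref{thm:cross} and~\ref{thm:hard}, together with
\eqref{eq:john}. The last claim follows because $c_n\to\infty$, and because
the only constant for $n=1$ is $\kappa_1$.
\end{proof}

We conjecture that $c_n=\kappa_n$ for every $n$. The proof of
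Theorem~\ref{thm:hard} does not reach this, since the $L_1$ ball is not a
zonoid for $n\ge3$. Note also that at a finite horizon our upper comparison
concerns $R^T$. We have not shown that the square maximizes $V^T$ itself
for each $T$.

\appendix
\section{The Large-Horizon Limit}\label{ap:limit}

We prove Proposition~\ref{prop:limit} by a standard mollification argument;
compare \citet{krylov20}. The idea is to smooth the lower limit of the
adversary's values and use it as a potential for the player.

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
The functions $y\mapsto w_k(\sqrt ky)/\sqrt k$ are $1$-Lipschitz. By
\eqref{eq:john}, they lie between $\norm y$ and $\norm y+\sqrt n$. Define
$F$ to be their pointwise lower limit, which has the same two properties,
and put $U(y,t)=\sqrt tF(y/\sqrt t)$. For real $N>0$, let
\[
  u_N(y,t)=w_{\lfloor Nt\rfloor}(\sqrt Ny)/\sqrt N .
\]
The same uniform bounds give $U(y,t)=\liminf_{N\to\infty}u_N(y,t)$ for
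$t>0$.

Fix $g\in K$ and let $m=\lfloor N(t+h)\rfloor-\lfloor Nt\rfloor$. Using $g$
for $m$ steps of \eqref{eq:w},
\[
  u_N(y,t+h)\ge\E\,u_N\big(y+S_mg/\sqrt N,\,t\big)
  =\E\,u_N\big(y+\sqrt h\,Zg,\,t\big)+o(1).
\]
The last step holds because $u_N$ is $1$-Lipschitz in $y$, and
$S_m/\sqrt N\to\sqrt hZ$ in the Wasserstein-$1$ distance. Since $u_N\ge0$,
Fatou's lemma gives \eqref{eq:super}.

Fix $\delta>0$ and a smooth probability density $\phi(z,s)$ supported on
$\{\norm z\le\delta,\ \delta\le s\le2\delta\}$. Define
\[
  \Phi(y,t)=\iint U(y+z,t+s)\,\phi(z,s)\,dz\,ds .
\]
This function is smooth for $t>-\delta$, is $1$-Lipschitz in $y$, and
satisfies $\Phi(y,0)\ge\norm y-\delta$. Because
$0\le U(y,t)-\norm y\le\sqrt{nt}$, its derivatives of orders one through
three are bounded on $\R^n\times[0,1]$. It inherits \eqref{eq:super}, and
letting $h\to0$ there gives
\begin{equation}\label{eq:pde}
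  \tfrac12\,g^\top\nabla^2\Phi\,g\le\partial_t\Phi
  \qquad\text{for all }g\in K.
\end{equation}

Start the game from the gradient sum $\sqrt Ty$. Put
$y_k=y+g_{1:k}/\sqrt T$ and $\Phi_k=\Phi(y_k,1-k/T)$, and let the player
choose
\[
  x_{k+1}=-\nabla\Phi(y_k,1-k/T).
\]
This point lies in $K^\circ$ by the Lipschitz property. Taylor's theorem
and \eqref{eq:pde} give, for a constant $C_\delta$ independent of $T$ and
of the gradients,
\[
  \Phi_{k+1}\le\Phi_k-g_{k+1}\cdot x_{k+1}/\sqrt T+C_\delta T^{-3/2}.
\]
Summing over $k$, every gradient sequence satisfies
\[
  \sum_{t=1}^Tg_t\cdot x_t+\norm{\sqrt Ty+g_{1:T}}
  \le\sqrt T\,\big(\Phi(y,1)+\delta\big)+C_\delta .
\]
As $\delta\to0$ we have $\Phi(y,1)\to F(y)$. Hence
$\limsup_TW_T(\sqrt Ty)/\sqrt T\le F(y)$, and the same bound holds for the
value with the player restricted to $K^\circ$. Both values are at least
$w_T$, whose rescaled lower limit is $F$. So all three rescaled sequences
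converge to $F(y)$.
\end{proof}

\end{document}
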